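# A Short Proof of the Stability Conditions for Genetic Algorithms with a State Dependent Fitness Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dawid's results on the local stability of homogeneous states under the expected dynamics of a Simple Genetic Algorithm (GA) with proportional selection, crossover, and no mutation. The fitness may depend on the state of the population and need only be positive and continuous. One exact identity yields the spectrum of the linearization, the stability conditions for one point and uniform crossover, and the stability of homogeneous strict economic equilibria. We use no rules of differentiation and no linearization theorem. The conditions are necessary and sufficient for exponential stability. For asymptotic stability they are sufficient, and necessary apart from the case of equality, where we give a counterexample to the original wording.

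## 1. Introduction

Genetic Algorithms (GAs) were introduced by Holland [9] as a model of adaptation by selection, crossover, and mutation. Vose and Liepins [14] described their expected behavior by a difference equation, and Nix and Vose [12] gave the corresponding Markov chain for finite populations.

In economics a GA serves as a model of learning agents (e.g., Axelrod [4] and Arifovic [2]), and the fitness of a string then depends on the whole population. Dawid [5] (see also [6]) analyzed such systems without mutation. His main result gives the spectrum of the linearized dynamics at a homogeneous state. From it he obtained stability conditions for one point and uniform crossover, and the stability of homogeneous strict equilibria. Vose and Wright [15] independently found similar results for state independent fitness. Hashimoto [8] showed, also for state independent fitness, that the Jacobian at a homogeneous state is triangular in a suitable order. Related criteria are due to Gavrilets and Hastings [7] in multilocus population genetics and to Arigapudi, Edhan, Heller, and Hellman [3] in a continuous time model of social learning.

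The proofs known to us linearize first. Dawid takes the derivative of the crossover operator from [14], differentiates the selection operator, and conjugates both matrices by permutations to make them triangular. The shorter route customary in population genetics is to discard all terms of second order in the rare types (see, e.g., [1, section 2.2]). Either way, a separate theorem is needed to get from eigenvalues back to the nonlinear dynamics. For instability one must also check that the state can be left from within the simplex of frequencies.

In this paper we do without these steps. An offspring that differs from the prevailing string has a parent that differs from it too. Sorting the offspring by that parent writes the dynamics *exactly* as multiplication by a nonnegative matrix which depends continuously on the state. The spectrum can be read off from this matrix, instability follows from one diagonal entry, and stability follows from its weighted column sums. The argument needs a positive continuous fitness function and a crossover operator that takes every bit from a parent. It requires neither the differentiability nor the symmetry under exclusive or assumed in [5].

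The criterion and the triangular structure belong to the authors named above, and our tools are familiar. State dependent matrices are used by Altenberg [1, equation (5)] and throughout population ecology, as are linear Lyapunov functions (e.g., [11, 13]). Geometric weights for a triangular matrix are a textbook device [10, Lemma 5.6.10], and our lower bound is an estimate of the kind found in Holland's Schema Theorem. Our contribution is the short proof obtained by combining them. It relies on none of the cited results.

Propositions 1 to 4 and Corollary 1 below correspond to the statements with the same numbers in [5]. One correction is necessary. Propositions 2 and 3 of [5] are worded as equivalences for asymptotic stability, while their proofs characterize when all eigenvalues lie inside the unit circle. We prove this characterization and show that it is exactly exponential stability. Example 1 shows that the literal "only if" can fail when an eigenvalue equals 1.

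## 2. The model of the Genetic Algorithm

Let $\Omega=\{0,1\}^l$ and $r=2^l$. We write $i\oplus j$ for the bitwise exclusive or and $|j|$ for the number of ones in $j$. A state is a vector $\phi$ of frequencies in the simplex $\Delta\subset\mathbb{R}^r$, and $e_k$ is the homogeneous state in which only the string $k$ is present. The fitness $f_j(\phi)$ of each string $j$ is a positive continuous function on $\Delta$. Proportional selection picks $j$ with probability

$$s_j=s_j(\phi)=\frac{f_j(\phi)\phi_j}{\bar f(\phi)},\qquad \bar f(\phi)=\sum_{a\in\Omega}f_a(\phi)\phi_a .$$

Crossover turns two parents $a,b$ into two offspring, and one of these is kept at random. Let $m_{a,b}(i)=m_{b,a}(i)$ be the probability that it is $i$. By a crossover operator we mean any rule with the two properties that are used in [5]:

**(C1)** If $m_{a,b}(i)>0$, then $i$ agrees in every position with $a$ or with $b$.

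**(C2)** $m_{a,b}(a)\le\frac12$ for $a\ne b$.

Both hold if the parents exchange their bits in a random set of positions, as in one point and uniform crossover. We need (C2) only for Proposition 4 and its corollary.

For mutation probability $\mu=0$, the next population consists of independent draws from the distribution $\mathcal G(\phi)$ given below. The expected behavior of the GA is therefore described by

$$\phi^{t+1}=\mathcal G(\phi^t),\qquad \mathcal G_i(\phi)=\sum_{a,b\in\Omega}s_as_b\,m_{a,b}(i). \tag{1}$$

This is equation (4) of [5]. By (C1) we have $m_{k,k}(k)=1$, so every $e_k$ is a fixed point. As in [5], the linearization at $e_k$ is an $r\times r$ matrix. To define it, extend $f$ in any continuous way to a neighborhood of $e_k$ in $\mathbb{R}^r$. Then (1) makes sense near $e_k$, and $\sum_i\mathcal G_i=(\sum_a s_a)^2=1$ still holds.

Stability always refers to orbits in $\Delta$, where $1-\phi_k$ measures the distance from $e_k$. The state $e_k$ is *stable* if orbits starting sufficiently close to it remain in any prescribed neighborhood, and *unstable* otherwise. It is *asymptotically stable* if it is stable and attracts all nearby orbits. It is *exponentially stable* if there are $C>0$ and $\theta\in(0,1)$ with

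$$1-\phi^t_k\le C\theta^t(1-\phi^0_k)$$

for all $t\geq 0$ and all $\phi^0$ near $e_k$. Exponential stability implies asymptotic stability.

## 3. Stability of a homogeneous state

Fix a string $k$, and let $h(j)=|j\oplus k|$ be the Hamming distance from $k$. For $j\ne k$ put

$$w_j=\frac{f_j(e_k)}{f_k(e_k)},\qquad \lambda_j=2m_{k,j}(j)\,w_j .$$

The factor $2m_{k,j}(j)$ is the expected number of copies of $j$ among the two offspring of $k$ and $j$. Under the symmetry assumed in [5], $m_{k,j}(j)=m_{0,j\oplus k}(0)$, which is the number denoted there by $m_{0,j\oplus k}$.

**Proposition 1.** Let $\mu=0$.

(a) The map $\mathcal G$ is differentiable at $e_k$. The eigenvalues of its linearization, counted with multiplicity, are $0$ and the numbers $\lambda_j$, $j\ne k$.

(b) If $\lambda_j>1$ for some $j\ne k$, then $e_k$ is unstable.

(c) The state $e_k$ is exponentially stable if and only if $\lambda_j<1$ for all $j\ne k$.

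*Proof.* Let $i\ne k$. The pair $(k,k)$ contributes nothing to $\mathcal G_i$. Every other pair of parents is either $(j,k)$ or $(a,j)$, with $j\neq k$ and $a\in\Omega$. Hence

$$\mathcal G_i(\phi)=\sum_{j\ne k}B_{ij}(\phi)\,\phi_j,\qquad B_{ij}(\phi)=\frac{f_j(\phi)}{\bar f(\phi)}\Big(s_k\,m_{j,k}(i)+\sum_{a\in\Omega}s_a\,m_{a,j}(i)\Big). \tag{2}$$

The matrix $B=(B_{ij})_{i,j\ne k}$ is continuous, it is nonnegative on $\Delta$, and

$$B_{ij}(e_k)=2w_j\,m_{k,j}(i).$$

By (C1), an offspring of $k$ and $j$ can differ from $k$ only where $j$ does, so it is either $j$ itself or strictly closer to $k$. Thus column $j$ of $B(e_k)$ has the diagonal entry $\lambda_j$. Its other nonzero entries lie in rows $i$ with $h(i)<h(j)$ and sum to at most $2w_j$.

(a) By (2) and continuity, $\mathcal G_i(\phi)=\sum_{j\ne k}B_{ij}(e_k)\phi_j+o(\|\phi-e_k\|)$ for $i\neq k$. Also $\mathcal G_k=1-\sum_{i\ne k}\mathcal G_i$. So the linearization exists, its column $k$ is zero, and deleting row and column $k$ leaves $B(e_k)$. This matrix is triangular when the strings are ordered by $h$, which proves (a).

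(b) If $0<\rho<\lambda_j$, then by continuity there is a neighborhood $U_\rho$ of $e_k$ in $\Delta$ on which

$$\mathcal G_j(\phi)\ge B_{jj}(\phi)\,\phi_j\ge\rho\,\phi_j. \tag{3}$$

If $\lambda_j>1$, take $\rho>1$. Then no orbit with $\phi^0_j>0$ can remain in $U_\rho$.

(c) Suppose that $e_k$ is exponentially stable with constants $C,\theta$ and that $\lambda_j\ge1$. Take $\rho\in(\theta,1)$. An orbit starting close enough to $e_k$ remains in $U_\rho$, so (3) gives $\rho^t\phi^0_j\le\phi^t_j\le C\theta^t$ for all $t$. This is impossible if $\phi^0_j>0$.

Conversely, let $\lambda_j<1$ for all $j\neq k$. Choose $\theta<1$ and $K\ge1$ with $\lambda_j+2w_j/K<\theta$ for all $j\neq k$, and put

$$V(\phi)=\sum_{j\ne k}K^{h(j)}\phi_j,\qquad\text{so that}\qquad 1-\phi_k\le V(\phi)\le K^l(1-\phi_k).$$

The description of the columns of $B(e_k)$ gives

$$\sum_{i\ne k}K^{h(i)}B_{ij}(e_k)\le\Big(\lambda_j+\frac{2w_j}{K}\Big)K^{h(j)}<\theta K^{h(j)} .$$

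By continuity, $\sum_{i\ne k}K^{h(i)}B_{ij}(\phi)\le\theta K^{h(j)}$ for all $j\neq k$ on some neighborhood $U=\{\phi\in\Delta: V(\phi)\le\delta\}$ with $\delta>0$. Multiplying by $\phi_j$ and summing over $j$, we get from (2)

$$V(\mathcal G(\phi))\le\theta\,V(\phi)\qquad(\phi\in U). \tag{4}$$

Therefore $\mathcal G$ maps $U$ into itself, and $1-\phi^t_k\le K^l\theta^t(1-\phi^0_k)$ for $\phi^0\in U$. ■

The weights have a simple meaning. When $K$ is large, a string that is broken up by crossover with $k$ loses nearly all of its weight. Only its intact copies matter, and their number is multiplied by about $\lambda_j$ in each generation.

To apply Proposition 1 to a particular operator we only have to count intact copies. For $j\neq 0$ let $d(j)$ be the distance between the first and the last position of $j$ that carry a one.

**Proposition 2.** Let $\mu=0$ and $l\ge2$, and let one point crossover be applied with probability $\chi\in(0,1]$. Then $e_k$ is exponentially stable if and only if

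$$\frac{d(j\oplus k)}{l-1}>\frac1\chi\Big(1-\frac{f_k(e_k)}{f_j(e_k)}\Big)\qquad\text{for all } j\ne k. \tag{5}$$

If the opposite strict inequality holds for some $j\neq k$, then $e_k$ is unstable.

*Proof.* Of the $l-1$ equally likely cut points, exactly $d(j\oplus k)$ separate two positions in which $j$ and $k$ differ. After such a cut neither offspring is $j$. In all other cases the offspring are $j$ and $k$. Hence

$$\lambda_j=\Big(1-\chi\,\frac{d(j\oplus k)}{l-1}\Big)w_j .$$

So (5) says that every $\lambda_j<1$, and the opposite strict inequality says that $\lambda_j>1$. Apply Proposition 1. ■

Uniform crossover exchanges the bits in each position independently with probability $\frac12$.

**Proposition 3.** Let $\mu=0$, and let uniform crossover be applied with probability $\chi\in(0,1]$. Then $e_k$ is exponentially stable if and only if

$$\frac{f_k(e_k)}{f_j(e_k)}>(1-\chi)+\chi\Big(\frac12\Big)^{|j\oplus k|-1}\qquad\text{for all } j\ne k. \tag{6}$$

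If the opposite strict inequality holds for some $j\neq k$, then $e_k$ is unstable.

*Proof.* If crossover takes place, each of the two offspring equals $j$ with probability $2^{-h(j)}$. Hence $\lambda_j=(1-\chi+\chi2^{1-h(j)})w_j$, and Proposition 1 applies. ■

The numbers $\lambda_j$ are nonnegative. By Proposition 1(a), conditions (5) and (6) are therefore also necessary and sufficient for all eigenvalues to lie inside the unit circle, which is the criterion used in [5].

Now regard strings as actions of economic agents and $f_j(\phi)$ as a payoff. The state $e_k$ is a *strict equilibrium* if $f_k(e_k)>f_j(e_k)$ for all $j\ne k$.

**Proposition 4.** For $\mu=0$ and any crossover operator, every homogeneous strict equilibrium $e_k$ is exponentially stable, and hence asymptotically stable.

*Proof.* By (C2), $\lambda_j\le w_j<1$ for all $j\neq k$. Apply Proposition 1(c). ■

**Corollary 1.** Let the fitness be state independent with a unique maximum at $k$. For $\mu=0$ and any crossover operator, $e_k$ is exponentially stable.

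For operators that exchange bits, Proposition 4 also has a direct proof. It uses the classical fact that recombination preserves allele frequencies. Let $H(\phi)=\sum_j h(j)\phi_j$ be the mean distance from $k$, so that $1-\phi_k\le H(\phi)\le l(1-\phi_k)$. An exchange of bits does not change the sum of the distances of the two strings from $k$. Hence

$$H(\mathcal G(\phi))=H(s(\phi))=\sum_{j\ne k}\frac{f_j(\phi)}{\bar f(\phi)}\,h(j)\,\phi_j . \tag{7}$$

Near a strict equilibrium all the quotients are below some $\theta<1$, and so (4) holds with $H$ in place of $V$.

The same formula shows why equality in (5) or (6) has to be treated separately.

**Example 1.** Use one point or uniform crossover, and let $f_k(\phi)=2-\phi_k$ and $f_j(\phi)=1$ for $j\ne k$. Then $w_j=1$ for all $j\neq k$, so (5) and (6) fail, with equality, whenever $h(j)=1$.

Nevertheless $e_k$ is asymptotically stable. We have $\bar f(\phi)=1+\phi_k(1-\phi_k)$. If $H(\phi)\le\frac12$, then $\phi_k\ge\frac12$ and $1-\phi_k\ge H(\phi)/l$, so (7) gives

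$$H(\mathcal G(\phi))=\frac{H(\phi)}{\bar f(\phi)}\le\frac{H(\phi)}{1+H(\phi)/(2l)} .$$

Along any orbit with $H(\phi^0)\le\frac12$, the values $H(\phi^t)$ therefore decrease to a limit $L$ with $L\le L/(1+L/(2l))$. Thus $L=0$.

If instead all fitness values are identically 1, then (7) shows that $H$ is constant along orbits, and $e_k$ is not asymptotically stable. The two fitness functions agree at $e_k$. No condition on $f(e_k)$ alone can therefore characterize asymptotic stability in all cases.

It is remarked in [5] that the stability properties carry over to small $\mu>0$. Our estimates give a precise version of this remark. Let $\mathcal G^\mu(\phi)$ be the distribution of an offspring after each of its bits has been flipped independently with probability $\mu$.

**Proposition 5.** Suppose that $\max_{j\neq k}\lambda_j\ne1$. Then there are a neighborhood $U$ of $e_k$ and constants $C,\mu_0>0$ such that the following holds for the orbits of $\mathcal G^\mu$ whenever $0<\mu\le\mu_0$.

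(a) If $\max_j\lambda_j<1$, every orbit starting in $U$ remains in $U$ and satisfies $\limsup_{t\to\infty}(1-\phi^t_k)\le C\mu$.

(b) If $\max_j\lambda_j>1$, no orbit remains in $U$ forever.

*Proof.* (a) Take $U$ as in (4). Mutation alters an offspring with probability at most $l\mu$, so $V(\mathcal G^\mu(\phi))\le\theta V(\phi)+lK^l\mu$ on $U$. The claim follows with $C=lK^l/(1-\theta)$ and $\mu_0=\delta/C$.

(b) Choose $j$ and $\rho$ with $1<\rho<\lambda_j$, and put $U=U_\rho$. By (3), $\mathcal G^\mu_j(\phi)\ge(1-\mu)^l\rho\,\phi_j$ on $U$, and $(1-\mu)^l\rho>1$ for small $\mu$. Since $0<\mu<1$ forces $\phi^1_j>0$, the frequency of $j$ would be unbounded along an orbit that remained in $U$. ■

## 4. Conclusion

For a GA without mutation, the local behavior at a homogeneous state follows from the exact identity (2) and the observation that crossover with $k$ either copies a string or moves it closer to $k$. Continuity of the fitness function is the only analytic ingredient. This recovers the spectrum, the stability conditions, and the result on strict equilibria in [5], and it identifies the conditions as those for exponential stability. When the largest eigenvalue equals 1, asymptotic stability can depend on the fitness away from $e_k$, as Example 1 shows. Our results are local and concern the expected dynamics. They do not determine how the limit distribution of the finite Markov chain is divided among the homogeneous states.
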